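\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\opt}{\Lambda^{\mathrm{opt}}_d}
\newcommand{\lin}{\Lambda^{\mathrm{lin}}_d}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{Overlay: Optimal Stress by Superposing\\ Principal Components and Random Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce \textit{Overlay}, a linear dimensionality reduction method that spends all $d$ target coordinates on principal components and then adds a Gaussian image of the residual to the same coordinates. Let $p_k$ be the share of the variance in the top $k$ principal components. The \textit{DiffRed} algorithm of Shukla, Gupta and Dutta splits the coordinates as $d=k_1+k_2$ and has \emph{Stress} $O(\sqrt{(1-p_{k_1})/k_2})$. We prove that superposition has root-mean-square \emph{Stress} at most $\sqrt{(1-p_d^2)/(2d-1)}$, and that a final rescaling makes the \emph{M1} distortion exactly zero at a lower-order cost in \emph{Stress}. On some data the gain over the best split of \textit{DiffRed} is of order $\sqrt d$. The new bound is optimal: for every spectrum there is a dataset on which every embedding, linear or not, has \emph{Stress} at least $\frac16\sqrt{(1-p_d)/d}$. As $d\to\infty$, its leading constant is sharp for linear maps at every value of $p_d$, and for arbitrary maps when $p_d$ is sufficiently close to $1$.
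\end{abstract}

\section{Introduction}

Clustering, visualization and similarity search all become cheaper when points in $\R^D$ are replaced by points in $\R^d$ with $d$ small. The replacement is useful only if it respects the distances between the points. We measure this in two ways. \emph{M1} is the relative change in the total variance. \emph{Stress}~\cite{Kruskal} is the relative $\ell_2$ error in the list of pairwise distances.

The two standard linear methods have guarantees of different kinds. If the top $k$ principal components carry a fraction $p_k$ of the variance, then PCA has \emph{Stress} at most $\sqrt{1-p_d}$. A Gaussian random map has \emph{Stress} $O(1/\sqrt d)$ on any data~\cite{BFN}. Shukla, Gupta and Dutta~\cite{DiffRed} combined the two. Their algorithm, \textit{DiffRed}, stores $k_1$ principal components and uses $k_2$ further coordinates for a Gaussian image of the residual. Their main theorem says that with probability at least $1/2$ the \emph{Stress} is
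\begin{equation}\label{eq:old}
O\left(\sqrt{\frac{1-p_{k_1}}{k_2}}\right),\qquad k_1+k_2=d .
\end{equation}
To our knowledge this is the best previous bound in terms of the spectrum. It contains a trade-off, since a coordinate given to the principal components is lost to the random map.

We show that the trade-off can be removed. The two parts may occupy the same coordinates, and then \eqref{eq:old} holds with $k_1$ and $k_2$ \emph{both} replaced by $d$. The reason is that a random vector in $\R^d$ is nearly orthogonal to any fixed vector. The error caused by the overlap is of the same order as the error that the random map already makes in the length of the residual. The resulting guarantee is the product of the guarantees for PCA and for random maps.

Our contributions are the following.
\begin{itemize}
\item We prove the bound $\sqrt{(1-p_d^2)/(2d-1)}$ on \emph{Stress}, with a tail estimate governed by the stable rank of the residual (Theorem~\ref{thm:stress}). The output of our algorithm has \emph{M1} equal to zero (Theorem~\ref{thm:m1}).
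\item We prove a lower bound that matches within a factor of $7$, for every spectrum and every $d\ge2$, against all embeddings (Theorem~\ref{thm:lower}). We also show that the leading constant of the upper bound is sharp, and that the worst-case optimal \emph{Stress} over all data is $(1+o(1))/(2\sqrt d)$ (Theorem~\ref{thm:const}).
\item We compare the algorithms themselves. For a single Gaussian draw, superposition never has a larger mean squared \emph{Stress} than \textit{DiffRed} with the same split. On explicit data it beats every split by a factor of order $d$ in this quantity (Section~\ref{sec:compare}).
\end{itemize}

\section{Related Work}

The closest work is \cite{DiffRed}. We adopt its two metrics, its decomposition of the data into a principal part and a residual, and its use of the stable rank of the residual. Earlier, B{\l}asiok and Tsourakakis~\cite{Adagio} combined PCA with a random projection of the residual to obtain near-isometric embeddings. Both methods put the two parts in separate coordinates. Superposing random directions on a full orthogonal system has a precedent in communications, where extra users of a saturated channel receive pseudo-random signatures~\cite{Sari}. We know of no analysis of it for \emph{Stress}.

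Bartal, Fandina and Neiman~\cite{BFN} analyzed Gaussian maps under average-case distortion measures. They and Bartal, Fandina and Larsen~\cite{BFL} showed that the order $1/\sqrt d$ cannot be improved on worst-case data. Those lower bounds do not prescribe the spectrum. Ours uses a weighted form of the Welch bound~\cite{Welch} and, as in \cite{BFL}, many copies of the origin. For worst-case multiplicative distortion, the optimal dimension in the Johnson--Lindenstrauss lemma was recently settled by Jain~\cite{Jain}. That result depends on the number of points and the ambient dimension, and not on the spectrum.

The dependence of \emph{Stress} on the scale of an embedding is studied in \cite{Smelser}. Our worst-case constant rests on two further known facts. Normalizing randomly projected vectors reduces the variance of their cosines~\cite{Li,Tadic}. In dimension at least three, the uniform distribution on a sphere maximizes the mean distance for a given second moment, as Buja, Logan, Reeds and Shepp~\cite{BLRS} proved in their study of multidimensional scaling.

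\section{Problem Formulation}

\begin{defn}[Data and embedding matrices]
A data matrix is a nonzero $A\in\R^{n\times D}$ whose rows $x_1,\dots,x_n$ sum to zero. Rows may repeat. An embedding is any $B\in\R^{n\times d}$, with rows $b_1,\dots,b_n$. It is linear if $b_i=Lx_i$ for some matrix $L$.
\end{defn}

\begin{defn}[Spectrum and stable rank]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. Its spectrum is the sequence $\lambda_i=\sigma_i^2/\|A\|_F^2$. We put $p_k=\sum_{i\le k}\lambda_i$ and $\tau_k=1-p_k$. The stable rank of a matrix $M$ is $\rho(M)=\|M\|_F^2/\|M\|^2\ge1$.
\end{defn}

\begin{defn}[\emph{M1} and \emph{Stress}]
Let $\delta(A)=(\|x_i-x_j\|)_{i,j}\in\R^{n^2}$, and define $\delta(B)$ in the same way. Then
\[
\Lambda_{M1}(B)=\left|1-\frac{\|B\|_F^2}{\|A\|_F^2}\right|,\qquad
\Lambda_S(B)=\frac{\|\delta(A)-\delta(B)\|}{\|\delta(A)\|}.
\]
We write $\opt(A)$ for the infimum of $\Lambda_S$ over all embeddings into $\R^d$, and $\lin(A)$ for the infimum over linear ones.
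\end{defn}

We assume $d<\operatorname{rank}A$, since otherwise PCA is an isometry on the data. We write $\chi_k$ for the length of a standard Gaussian vector in $\R^k$. The formula $\E\chi_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$ gives $\E\chi_k\cdot\E\chi_{k+1}=k$.

Two elementary facts, both also used in \cite{DiffRed}, will recur. If the $n$ rows of $M$ sum to zero, expanding the squares gives
\begin{equation}\label{eq:pairs}
\|\delta(M)\|^2=2n\|M\|_F^2 .
\end{equation}
The triangle inequality in the plane gives
\begin{equation}\label{eq:plane}
\left|\sqrt{a^2+b^2}-\sqrt{a^2+c^2}\right|\le|b-c| .
\end{equation}

\section{\textit{Overlay} Algorithm and Its Analysis}

Algorithm~\ref{alg} always computes $d$ principal components. It adds the Gaussian image of the residual to the last $k_2$ of them. The default is $k_1=0$ and $k_2=d$. Other splits are allowed so that the method can be compared with \textit{DiffRed} directly.

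\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textit{Overlay}}\label{alg}
\KwIn{$A$; integers $k_1\ge0$ and $k_2\ge2$ with $d=k_1+k_2$; number of draws $\eta\ge1$}
$V_d\leftarrow$ the top $d$ right singular vectors of $A$, in order\;
$Z\leftarrow AV_d$ and $A^*\leftarrow A-ZV_d^\top$\;
\For{$i=1,\dots,\eta$}{
draw $G\in\R^{D\times k_2}$ with independent $\mathcal N(0,1/k_2)$ entries\;
$B^{(i)}\leftarrow Z+[\,0_{n\times k_1}\mid A^*G\,]$\;
}
$B\leftarrow$ the $B^{(i)}$ of least \emph{Stress} (nothing is evaluated if $\eta=1$)\;
\Return $\tilde A=(\|A\|_F/\|B\|_F)\,B$
\end{algorithm}

To see why this works, take $k_1=0$ and a vector $x$ with principal coordinates $z\in\R^d$ and residual $y$. Before rescaling, its image has squared length
\[
\|z\|^2+2\langle z,G^\top y\rangle+\|G^\top y\|^2 .
\]
The mean of this expression is $\|x\|^2$. The middle term, which \textit{DiffRed} avoids, has standard deviation $2\|z\|\|y\|/\sqrt d$. Passing from squared lengths to lengths divides the error by about $2\|x\|\ge2\|z\|$. So the middle term costs only about $\|y\|/\sqrt d$, however long $z$ is.

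Lemma~\ref{lem:one} makes this estimate precise. Theorem~\ref{thm:m1} treats \emph{M1} and the rescaling step. Theorem~\ref{thm:stress} is our main result, and Theorems~\ref{thm:lower} and~\ref{thm:const} show that it is optimal. Proofs not given here are in the supplementary material.

\begin{lem}\label{lem:one}
Let $k\ge2$, $z\in\R^k$, $b\ge0$ and $s=\sqrt{\|z\|^2+b^2}>0$. For $g\sim\mathcal N(0,I_k)$,
\[
\E\left(\Bigl\|z+\frac b{\sqrt k}\,g\Bigr\|-s\right)^2\le\frac{b^2}{2k-1}\left(2-\frac{b^2}{s^2}\right).
\]
\end{lem}

\begin{thm}[\emph{M1} Distortion]\label{thm:m1}
For every outcome of Algorithm~\ref{alg},
\[
\Lambda_{M1}(\tilde A)=0\qquad\text{and}\qquad
\Lambda_S(\tilde A)^2\le\Lambda_S(B)^2\left(1+\min\{1,\Lambda_S(B)^2\}\right).
\]
For $\eta=1$, even the unscaled matrix satisfies $\E\Lambda_{M1}(B)^2\le2(1-p_d)^2/(k_2\,\rho(A^*))$.
\end{thm}

\begin{proof}
Since $Z^\top A^*=0$, we have $\|B\|_F^2=\|Z\|_F^2+\|A^*G\|_F^2>0$. So $\tilde A$ is defined, and $\|\tilde A\|_F=\|A\|_F$. The rows of $\tilde A$ sum to zero, so \eqref{eq:pairs} gives $\|\delta(\tilde A)\|=\|\delta(A)\|$. Let $\phi\in[0,\pi/2]$ be the angle between the nonnegative vectors $\delta(A)$ and $\delta(B)$. Then
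\begin{equation}\label{eq:angle}
\Lambda_S(B)\ge\sin\phi,\qquad\Lambda_S(\tilde A)^2=2-2\cos\phi .
\end{equation}
The inequality $2-2\sqrt{1-u}\le u+u^2$ on $[0,1]$, applied to $u=\sin^2\phi$, gives the bound on $\Lambda_S(\tilde A)$.

For $\eta=1$, the ratio $\|B\|_F^2/\|A\|_F^2$ is distributed as $p_d+\sum_{i>d}\lambda_iW_i/k_2$, where the $W_i$ are independent copies of $\chi_{k_2}^2$. Its mean is $1$ and its variance is $\frac2{k_2}\sum_{i>d}\lambda_i^2\le\frac2{k_2}\lambda_{d+1}\tau_d$. Finally, $\lambda_{d+1}=\tau_d/\rho(A^*)$.
\end{proof}

\begin{thm}[\emph{Stress} Bound]\label{thm:stress}
Run Algorithm~\ref{alg} with $\eta=1$, and define $\beta>0$ by
\[
\beta^2=\frac{\tau_d}{2k_2-1}\left(2-\frac{\tau_d}{\tau_{k_1}}\right),
\qquad\text{so that}\qquad
\beta^2=\frac{1-p_d^2}{2d-1}\quad\text{when }k_1=0 .
\]
Then:
\begin{enumerate}
\item[(i)] $\E\Lambda_S(B)^2\le\beta^2$.
\item[(ii)] $\Prob[\Lambda_S(B)\ge(1+\e)\beta]\le\exp(-\e^2\rho(A^*)/4)$ for every $\e>0$.
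\item[(iii)] With positive probability, $\Lambda_S(\tilde A)\le\beta$. In particular, every data matrix has a linear embedding with $\Lambda_{M1}=0$ and $\Lambda_S\le\sqrt{(1-p_d^2)/(2d-1)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Decompose $x_i-x_j$ into its first $k_1$ principal coordinates $u_{ij}$, its next $k_2$ principal coordinates $z_{ij}$, and its residual $y_{ij}$. Put $s_{ij}=(\|z_{ij}\|^2+\|y_{ij}\|^2)^{1/2}$. Then
\[
\|x_i-x_j\|^2=\|u_{ij}\|^2+s_{ij}^2,\qquad
\|b_i-b_j\|^2=\|u_{ij}\|^2+\|z_{ij}+G^\top y_{ij}\|^2 .
\]
Pairs with $s_{ij}=0$ have no error, and we omit them. The vector $G^\top y_{ij}$ is distributed as $\|y_{ij}\|g/\sqrt{k_2}$. By \eqref{eq:plane} and Lemma~\ref{lem:one},
\[
\E\|\delta(A)-\delta(B)\|^2\le\frac1{2k_2-1}\sum_{i,j}\left(2\|y_{ij}\|^2-\frac{\|y_{ij}\|^4}{s_{ij}^2}\right).
\]
Let $N=\|\delta(A)\|^2$. By \eqref{eq:pairs}, $\sum\|y_{ij}\|^2=\tau_dN$ and $\sum s_{ij}^2=\tau_{k_1}N$. Cauchy--Schwarz then gives $\sum\|y_{ij}\|^4/s_{ij}^2\ge\tau_d^2N/\tau_{k_1}$. Dividing by $N$ proves (i).

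(ii) Let $B$ and $B'$ come from matrices $G$ and $G'$. By the triangle inequality and \eqref{eq:pairs},
\[
|\Lambda_S(B)-\Lambda_S(B')|\le\frac{\|\delta(B-B')\|}{\|\delta(A)\|}
=\frac{\|A^*(G-G')\|_F}{\|A\|_F}\le\sqrt{\lambda_{d+1}}\,\|G-G'\|_F .
\]
So $\Lambda_S(B)$ is a $K$-Lipschitz function of the standard Gaussian matrix $\sqrt{k_2}\,G$, where
\[
K^2=\frac{\lambda_{d+1}}{k_2}=\frac{\tau_d}{k_2\,\rho(A^*)}\le\frac{2\beta^2}{\rho(A^*)} .
\]
Such a function exceeds its mean by $t$ or more with probability at most $e^{-t^2/(2K^2)}$ \cite[Theorem~5.6]{BLM}. The mean is at most $\beta$ by (i). Take $t=\e\beta$.

(iii) Let $\kappa=\|B\|_F/\|A\|_F>0$, and let $\phi$ be as in \eqref{eq:angle}. Then $\Lambda_S(B)^2=1+\kappa^2-2\kappa\cos\phi$. We saw that $\E\kappa^2=1$, so $\E\kappa\le1$. Since $\beta^2<2$, part (i) gives
\[
\E[\kappa\cos\phi]\ge1-\beta^2/2\ge(1-\beta^2/2)\E\kappa .
\]
Hence $\cos\phi\ge1-\beta^2/2$ with positive probability, and \eqref{eq:angle} finishes the proof.
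\end{proof}

\begin{cor}[\emph{Stress} Bound, Monte Carlo version]\label{cor:mc}
Let $\e>0$ and $\gamma=(1+\e)\beta$. With probability at least $1-\exp(-\eta\e^2\rho(A^*)/4)$, the output of Algorithm~\ref{alg} satisfies
\[
\Lambda_{M1}(\tilde A)=0,\qquad\Lambda_S(\tilde A)\le\gamma\sqrt{1+\min\{1,\gamma^2\}} .
\]
\end{cor}

This follows from Theorems~\ref{thm:m1} and~\ref{thm:stress}(ii), because the draws are independent. Taking $k_1=0$, $\eta=1$ and $\e=2$ gives \emph{Stress} $O(\sqrt{(1-p_d)/d})$ with probability greater than $1/2$. This implies the guarantee \eqref{eq:old} for every split at once.

No guarantee that depends only on the spectrum and $d$ can be better by more than a constant factor.

\begin{thm}[Lower Bound for Every Spectrum]\label{thm:lower}
Let $D>d\ge1$, and let $\lambda_1\ge\dots\ge\lambda_D>0$ sum to $1$. There is a data matrix $A$ with exactly this spectrum such that
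\[
\opt(A)\ge\frac16\sqrt{\frac{1-p_d}{d}} .
\]
\end{thm}

\begin{thm}[Sharp Constants]\label{thm:const}\leavevmode
\begin{enumerate}
\item[(a)] For every $d\ge2$,
\[
\frac1{\sqrt d+1}\le\sup_A\frac{\opt(A)}{\sqrt{1-p_d}}\le\frac1{\sqrt{d-1/2}} .
\]
The lower bound is approached by data with $p_d\to1$.
\item[(b)] For every $p\in[0,1)$ there are data matrices $A^{(d)}$ such that, as $d\to\infty$, $p_d\to p$ and
\[
\lin(A^{(d)})^2=\frac{1-p^2+o(1)}{2d}.
\]
\item[(c)] As $d\to\infty$, $\ \sup_A\opt(A)^2=\dfrac1{4d}+O(d^{-3/2})$.
\end{enumerate}
\end{thm}

Part (c) shows that linearity cannot be dropped from part (b). On worst-case data, nonlinear maps beat linear ones by a factor of $\sqrt2+o(1)$ in \emph{Stress}.

\paragraph{Complexity Analysis}
With $\eta=1$, Algorithm~\ref{alg} needs one SVD and $O(nDd)$ further operations. The total is $O(nD\min\{n,D\})$, as for \textit{DiffRed}. For $\eta>1$, forming and comparing the draws takes $O(n^2D+\eta nd(n+D))$ operations. The output map is linear, so it also applies to new points.

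\section{Comparison with \textit{DiffRed}}\label{sec:compare}

A better upper bound need not mean a better algorithm, so we now compare the errors themselves. The comparison is analytic, and we report no experiments. Let $C_{k_1,k_2}=[\,AV_{k_1}\mid(A-AV_{k_1}V_{k_1}^\top)G\,]$ be the \textit{DiffRed} embedding for one Gaussian draw. We count PCA as the split $k_2=0$.

\subsection{Results on \emph{Stress}}

\begin{prop}\label{prop:dom}
For every data matrix and every split with $k_2\ge2$, the matrix $B$ of Algorithm~\ref{alg} with $\eta=1$ satisfies $\E\Lambda_S(B)^2\le\E\Lambda_S(C_{k_1,k_2})^2$.
\end{prop}

\begin{prop}\label{prop:sep}
Take the data matrix built in the proof of Theorem~\ref{thm:lower}, with the coordinate axes as principal directions. (This choice is forced when the $\lambda_i$ are distinct.) For every split with $k_2\ge0$,
\[
\E\Lambda_S(C_{k_1,k_2})^2\ge\frac{1-p_{k_1}}{4k_2+2}.
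\]
\end{prop}

Thus the trade-off in \eqref{eq:old} belongs to \textit{DiffRed} itself and is not a weakness of its analysis. Table~\ref{tab} evaluates the two bounds on four families of spectra.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Spectrum & \textit{DiffRed}, best split & \textit{Overlay}, $k_1=0$\\
\midrule
$\lambda_1=\dots=\lambda_d$, tail mass $\tau_d\le1/2$ & $\min\{\sqrt{\tau_d},\,d^{-1/2}\}$ & $\sqrt{\tau_d}\;d^{-1/2}$\\
flat of rank $d+r$, $1\le r\le d$ & $d^{-1/2}$ & $\sqrt r/d$\\
$\lambda_i\propto2^{-i}$ & $2^{-d/2}$ & $2^{-d/2}d^{-1/2}$\\
$\lambda_i\propto i^{-a}$, fixed $a>1$, $D\ge2d$ & $d^{-a/2}$ & $d^{-a/2}$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude of $\min_{k_1+k_2=d}\sqrt{\tau_{k_1}/(k_2+1)}$ and of $\sqrt{\tau_d/d}$.}\label{tab}
\end{table}

\subsection{Discussion}

\paragraph{Size of the gain}
For $\lambda_i\propto2^{-i}$ we have $\tau_{k_1}\ge2^{k_2}\tau_d$. On the data of Proposition~\ref{prop:sep}, every split of \textit{DiffRed} therefore has mean squared \emph{Stress} at least $\tau_d/3$, while Theorem~\ref{thm:stress} gives at most $2\tau_d/(2d-1)$. On the other hand, if $\tau_{\lfloor d/2\rfloor}=O(\tau_d)$, as for power laws, the two bounds differ only by a constant. Theorem~\ref{thm:lower} shows that no method can gain more in that case.

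\paragraph{Choice of hyperparameters}
Every split has $\beta^2\ge\tau_d/(2d-1)$, and $k_1=0$ has $\beta^2\le2\tau_d/(2d-1)$. So the default is always within a factor $\sqrt2$ of the smallest $\beta$.

\paragraph{Repeated draws}
A fixed number of draws does not close the gap for $\lambda_i\propto2^{-i}$. For $k_2\ge1$ we have $\lambda_{k_1+1}\ge2^{k_2-1}\tau_d\ge k_2\tau_d$. The first term of \eqref{eq:axis} below then gives $\Lambda_S^2\ge\frac12\tau_d(\chi_{k_2}-\sqrt{k_2})^2$ for each draw. The densities of the variables $\chi_k$ are uniformly bounded. By a union bound, for any given split, all $\eta$ draws of \textit{DiffRed} have \emph{Stress} $\Omega(\sqrt{\tau_d}/\eta)$ with probability at least $1/2$.

\section{Conclusion}

For every spectrum, the best \emph{Stress} that can be guaranteed in $d$ dimensions is of order $\sqrt{(1-p_d)/d}$. One SVD and one Gaussian matrix attain it, with zero \emph{M1} distortion. For linear maps we have also found the asymptotic constant at each value of $p_d$. For arbitrary maps we have found it as $p_d\to1$ and in the unrestricted worst case, and its value at intermediate $p_d$ remains open. It also remains to measure the gain on real datasets.

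\appendix
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:one}}

We use two standard formulas, valid for $x,t\ge0$ and $g\sim\mathcal N(0,I_k)$:
\begin{equation}\label{eq:laplace}
\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-tx}}{t^{3/2}}\,dt,\qquad
\E e^{-t\|z+\sigma g\|^2}=(1+2t\sigma^2)^{-k/2}\exp\left(-\frac{t\|z\|^2}{1+2t\sigma^2}\right).
\end{equation}

The case $b=0$ is trivial, so by scaling we may assume $b=\sqrt k$. Put $\ell=\|z\|^2$ and $R=\|z+g\|$. Then $\E R^2=\ell+k=s^2$.

\emph{Step 1: the mean of $R$.} The mean $\E R=m(\ell)$ depends only on $\ell$. Combine the two formulas in \eqref{eq:laplace}, differentiate under the integral, and substitute $u=t/(1+2t)$:
\begin{align*}
0\le m'(\ell)&=\frac1{2\sqrt\pi}\int_0^\infty t^{-1/2}(1+2t)^{-k/2-1}e^{-\ell t/(1+2t)}\,dt\\
&=\frac1{2\sqrt\pi}\int_0^{1/2}u^{-1/2}(1-2u)^{(k-1)/2}e^{-\ell u}\,du\\
&\le\frac1{2\sqrt\pi}\int_0^\infty u^{-1/2}e^{-(\ell+k-1)u}\,du=\frac1{2\sqrt{\ell+k-1}} .
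\end{align*}

\emph{Step 2: the variance of $R$.} A known refinement of the Gaussian Poincar\'e inequality says that, for Lipschitz $F$,
\[
\Var F(g)\le\tfrac12\E\|\nabla F(g)\|^2+\tfrac12\|\E\nabla F(g)\|^2 .
\]
Indeed, if $h_j$ is the squared norm of the degree-$j$ Hermite component of $F$, then $\Var F=\sum_{j\ge1}h_j$, $\E\|\nabla F\|^2=\sum_{j\ge1}jh_j$ and $\|\E\nabla F\|^2=h_1$. For $F(g)=\|z+g\|$ we have $\|\nabla F\|=1$ almost everywhere, and $\E\nabla F=\nabla_z\,m(\|z\|^2)=2m'(\ell)z$. By Step~1,
\begin{equation}\label{eq:var}
\Var R\le\frac12\left(1+\frac\ell{\ell+k-1}\right).
\end{equation}

\emph{Step 3: the error.} Put $q=\ell/s^2$, $\ \theta=1/(2k-1)\le1/3$ and $\omega=(1-q^2)\theta$. Since $b^2/s^2=1-q$, the claim is that $\E(R-s)^2\le s^2\omega$.

We have $q(1-q)\le(1+q)/5$, because $5q^2-4q+1>0$. We also have $1/(k-1)\le3\theta$, because $k\ge2$. Therefore
\[
1+\frac\ell{\ell+k-1}=1+q+\frac{q(1-q)}{k-1+q}\le(1+q)\left(1+\frac{3\theta}5\right).
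\]
Next, $1/s^2=(1-q)/k$ and $1/(2k)=\theta/(1+\theta)$. Also $(1+\theta)(1-\theta/4)\ge1+2\theta/3$, since $\theta\le1/3$. So \eqref{eq:var} gives
\[
\frac{\Var R}{s^2}\le\omega\,\frac{1+3\theta/5}{1+\theta}\le\omega\left(1-\frac\theta4\right)\le\omega-\frac{\omega^2}4 .
\]
Hence $(\E R)^2=s^2-\Var R\ge s^2(1-\omega/2)^2$, and $\E(R-s)^2=2s(s-\E R)\le s^2\omega$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

It is convenient to describe data by a distribution. A finitely supported distribution $\mu$ with mean zero and rational probabilities defines a data matrix, in which each support point is repeated in proportion to its probability. For a map $f$ from the support to $\R^d$, put
\[
\err_f(x,y)=\|f(x)-f(y)\|-\|x-y\| .
\]
With $X,Y$ independent samples from $\mu$,
\begin{equation}\label{eq:dist}
\opt(A)^2=\inf_f\frac{\E\err_f(X,Y)^2}{2\E\|X\|^2}.
\end{equation}
The only point to check is that it does not help to send copies of a point to different places. Given any embedding, let $f(x)$ be the image of a uniformly random copy of $x$, chosen independently for each $x$. For $x\ne y$, the expected squared error of $f$ is the average squared error over pairs of copies. For $x=y$ it is zero. So some $f$ is at least as good as the given embedding.

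\emph{The data.} Let $w_1,\dots,w_D$ be positive rationals with sum $1$, and put $r_i=\sqrt{2\lambda_i/w_i}$. Let $\mu$ give probability $1/2$ to the origin and $w_i/4$ to each of $\pm r_i\be_i$, where the $\be_i$ are the standard basis vectors. Its covariance is $\operatorname{diag}(\lambda_1,\dots,\lambda_D)$, whatever the $w_i$ are. Define
\[
r=\min_ir_i,\qquad\Gamma=r^2\left(\frac1d-\sum_iw_i^2\right).
\]
Consider first the possibly irrational weights $w_i=\min\{\lambda_i,\lambda_d\}/S$, where $S=d\lambda_d+\tau_d$. For them, $r^2=2S$ and $\sum w_i^2\le\lambda_d/S$, so $\Gamma\ge2\tau_d/d$. Now $\Gamma$ is continuous in the weights and $(2-\sqrt2)^2>1/3$. We can therefore fix rational weights with
\begin{equation}\label{eq:gamma}
(2-\sqrt2)^2\,\Gamma\ge\frac{2\tau_d}{3d}.
\end{equation}

\emph{Correcting the lengths.} Let $f$ have \emph{Stress} $\Lambda$, and translate it so that $f(0)=0$. Let $X,Y$ now be independent samples from $\mu$ conditioned to be nonzero. Put $E_0=\E\err_f(X,0)^2$ and $E_1=\E\err_f(X,Y)^2$. Then
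\[
\Lambda^2=\frac12\left(\frac{E_0}2+\frac{E_1}4\right)=\frac{2E_0+E_1}8 .
\]
Write $f(x)=\|f(x)\|u_x$ with $u_x$ a unit vector, and set $\hat f(x)=\|x\|u_x$. Then $\|\hat f(x)-f(x)\|=|\err_f(x,0)|$. The triangle inequality in $L^2$ and Cauchy--Schwarz give
\begin{equation}\label{eq:hat}
\E\err_{\hat f}(X,Y)^2\le\left(\sqrt{E_1}+2\sqrt{E_0}\right)^2\le3(E_1+2E_0)=24\Lambda^2 .
\end{equation}

\emph{Bounding the angles.} Let $x$ and $y$ lie on different axes. They are orthogonal, so
\[
|\err_{\hat f}(x,y)|=\frac{2\|x\|\|y\|\,|\langle u_x,u_y\rangle|}{\|\hat f(x)-\hat f(y)\|+\|x-y\|}\ge(2-\sqrt2)\,r\,|\langle u_x,u_y\rangle| .
\]
Here we used that the denominator is at most $(2+\sqrt2)\max\{\|x\|,\|y\|\}$. The $d\times d$ matrix $\E u_Xu_X^\top$ has trace $1$, which gives the Welch bound
\[
\E\langle u_X,u_Y\rangle^2=\|\E u_Xu_X^\top\|_F^2\ge\frac1d .
\]
Pairs on a common axis have probability $\sum w_i^2$, so they contribute at most that much to the left side. It follows that $\E\err_{\hat f}(X,Y)^2\ge(2-\sqrt2)^2\Gamma$. With \eqref{eq:gamma} and \eqref{eq:hat}, this yields $\Lambda^2\ge\tau_d/(36d)$. \qed

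\section{Proof of Theorem~\ref{thm:const}}

The upper bounds in (a) and (b) follow from Theorem~\ref{thm:stress}(iii).

\subsection*{Part (a)}

Fix $d$ and a rational $\alpha\in(0,1)$, and let $R\to\infty$. Implied constants may depend on $d$ and $\alpha$. In $\R^{d+1}$, give probability $\alpha/2$ to each of $\pm\be_{d+1}$, and probability $(1-\alpha)/(2d)$ to each of $\pm R\be_i$ for $i\le d$. For large $R$, the smallest covariance eigenvalue is $\alpha$, so $\tau_d=\alpha/\E\|X\|^2\to0$. By \eqref{eq:dist}, $\opt(A)^2/\tau_d$ is the infimum over $f$ of
\[
T=\frac{\E\err_f(X,Y)^2}{2\alpha}.
\]
We may assume $T\le1$. Then every error is $O(1)$. Put
\[
a_i=\frac{f(R\be_i)-f(-R\be_i)}{2R},\qquad v=\frac{f(\be_{d+1})-f(-\be_{d+1})}2 .
\]
Then $\|a_i\|=1+O(1/R)$ and $\|v\|=O(1)$. For orthogonal support points $x,y$, summing over signs $s,t\in\{\pm1\}$ gives
\begin{align*}
\langle f(x)-f(-x),\,f(y)-f(-y)\rangle&=-\frac12\sum_{s,t}st\,\|f(sx)-f(ty)\|^2\\
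&=-\|x-y\|\sum_{s,t}st\,\err_f(sx,ty)+O(1).
\end{align*}
With $x=R\be_i$ and $y=R\be_j$, $i\ne j$, this shows $\langle a_i,a_j\rangle=O(1/R)$. So the $d\times d$ matrix with columns $a_i$ has all singular values $1+O(1/R)$. Hence $\sum_i\langle a_i,v\rangle^2\ge\|v\|^2-O(1/R)$. With $x=R\be_i$ and $y=\be_{d+1}$, the same identity and Cauchy--Schwarz give
\[
\langle a_i,v\rangle^2\le\frac14\sum_{s,t}\err_f(sR\be_i,t\be_{d+1})^2+O(1/R).
\]
Count only these pairs and the pair $(\be_{d+1},-\be_{d+1})$, each in both orders. We get
\[
T\ge\alpha(1-\|v\|)^2+\frac{1-\alpha}d\|v\|^2-O(1/R)\ge\left(\frac1\alpha+\frac d{1-\alpha}\right)^{-1}-O(1/R).
\]
Let $R\to\infty$ and then $\alpha\to1/(1+\sqrt d)$. The right side tends to $(1+\sqrt d)^{-2}$. \qed

\subsection*{Part (b)}

Let $m=d^2$ and $\alpha=1/\lceil d^{1/4}\rceil$. On $\R^d\oplus\R^m$ define
\[
\Sigma=\frac pdI_d\oplus\frac{1-p}mI_m,\qquad\Sigma_0=\frac1dI_d\oplus0 .
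\]
Let $\zeta$ have independent coordinates equal to $0,\sqrt3,-\sqrt3$ with probabilities $\frac23,\frac16,\frac16$. The data point is $\Sigma^{1/2}\zeta$ with probability $1-\alpha$, and $\Sigma_0^{1/2}\zeta$ with probability $\alpha$. The covariance has trace $1$, and $p_d=(1-\alpha)p+\alpha\to p$.

Let $\zeta'$ be an independent copy of $\zeta$, and put $\xi=(\zeta-\zeta')/\sqrt2$. The coordinates of $\xi$ are independent, are bounded by $\sqrt6$, and have the first four moments of $\mathcal N(0,1)$. Put $w=\Sigma^{1/2}\xi$ and $w_0=\Sigma_0^{1/2}\xi$.

Let $L$ be a linear map into $\R^d$ with \emph{Stress} $\Lambda$, and put $M=L^\top L$. We may assume $\Lambda^2\le1/d$. All $o(1)$ terms below are uniform over such $L$. Keeping only the pairs drawn from the same mixture component gives
\begin{equation}\label{eq:mix}
\Lambda^2\ge(1-\alpha)^2\E(\|Lw\|-\|w\|)^2+\alpha^2\E(\|Lw_0\|-\|w_0\|)^2 .
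\end{equation}
Since $\alpha\to0$ and $\alpha^2d\to\infty$, both expectations are $o(1)$. As $\E\|w\|^2=\E\|w_0\|^2=1$, the triangle inequality in $L^2$ gives
\[
\tr(\Sigma M)=1+o(1),\qquad\tr(\Sigma_0M)=1+o(1).
\]
Let $F=\Sigma^{1/2}M\Sigma^{1/2}-\Sigma$. The matrix $\Sigma^{1/2}M\Sigma^{1/2}$ has rank at most $d$, and $\Sigma^2\preceq\frac{p^2}d\Sigma_0+\frac1m\Sigma$. Hence
\[
\|F\|_F^2\ge\frac{(\tr\Sigma M)^2}d-2\tr(\Sigma^2M)+\frac{p^2}d\ge\frac{1-p^2-o(1)}d .
\]

Now let $Q=\xi^\top F\xi=\|Lw\|^2-\|w\|^2$. The moments of $\xi$ give $\E Q^2=(\tr F)^2+2\|F\|_F^2$. The Hanson--Wright inequality~\cite{RV} states that, for an absolute constant $c>0$,
\[
\Prob[|Q-\E Q|>t]\le2\exp\left(-c\min\left\{\frac{t^2}{\|F\|_F^2},\frac t{\|F\|}\right\}\right).
\]
Integrating it gives $\E(Q-\E Q)^4=O(\|F\|_F^4)$, and so $\E Q^4=O((\E Q^2)^2)$.

Since $\Var\|w\|^2=2\tr\Sigma^2\to0$, we have $\|w\|\to1$ in probability. By \eqref{eq:mix}, the same holds for $\|Lw\|$. Fix $\e>0$. The event $\|Lw\|+\|w\|>2+\e$ has probability $o(1)$. By Cauchy--Schwarz, it contributes only $o(\E Q^2)$ to $\E Q^2$. Outside this event, $|Q|\le(2+\e)\bigl|\|Lw\|-\|w\|\bigr|$. Therefore
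\[
\E(\|Lw\|-\|w\|)^2\ge\frac{(1-o(1))\cdot2\|F\|_F^2}{(2+\e)^2}.
\]
As $\e$ is arbitrary, \eqref{eq:mix} gives $\Lambda^2\ge(1-p^2-o(1))/(2d)$. \qed

\subsection*{Part (c)}

\emph{Upper bound.} Let $G$ be a standard Gaussian $D\times d$ matrix. Set $f(0)=0$, and $f(x)=\|x\|\,G^\top x/\|G^\top x\|$ for $x\ne0$. Let nonzero $x,y$ make an angle $\theta$, and let their images make an angle $\hat\theta$. We have
\[
\|x-y\|^2=(\|x\|-\|y\|)^2+4\|x\|\|y\|\sin^2(\theta/2),
\]
and the same formula holds for the images with $\hat\theta$. By \eqref{eq:plane},
\[
\err_f(x,y)^2\le\|x\|\|y\|\left(2\sin(\hat\theta/2)-2\sin(\theta/2)\right)^2 .
\]

The images point along $g$ and $g\cos\theta+g'\sin\theta$, where $g,g'$ are independent standard Gaussian vectors. Split $g'$ into its parts along and orthogonal to $g$. This shows that $\hat\theta\in[0,\pi]$ is the polar angle of the planar vector
\[
\frac1{\sqrt d}\left(\chi_d\cos\theta+N\sin\theta,\ \chi_{d-1}\sin\theta\right)=(\cos\theta,\sin\theta)+\Delta,
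\]
where $\chi_d$, $\chi_{d-1}$ and $N\sim\mathcal N(0,1)$ are independent, and the equation defines $\Delta$. Since $|\chi_k-\sqrt d|\le|\chi_k^2-d|/\sqrt d$, we have $\E\|\Delta\|^4=O(d^{-2})$. The component of $\Delta$ along $(-\sin\theta,\cos\theta)$ is
\[
\Delta_\perp=\frac{\sin\theta}{\sqrt d}\bigl((\chi_{d-1}-\chi_d)\cos\theta-N\sin\theta\bigr).
\]
Now $\E(\chi_{d-1}-\chi_d)^2=2d-1-2(d-1)=1$, so $\E\Delta_\perp^2=\sin^2\theta/d\le1/d$. Moreover, with an absolute implied constant,
\[
2\sin(\hat\theta/2)-2\sin(\theta/2)=\cos(\theta/2)\,\Delta_\perp+O(\|\Delta\|^2).
\]
This is Taylor's theorem when $\|\Delta\|\le1/2$, and it is trivial otherwise. Hence
\[
\E\err_f(x,y)^2\le\|x\|\|y\|\left(\frac{\cos^2(\theta/2)}d+O(d^{-3/2})\right)
=\frac{\|x\|\|y\|+\langle x,y\rangle}{2d}+O(d^{-3/2})\|x\|\|y\| .
\]
Pairs that include the origin have no error. Sum over all pairs of rows, using $\sum_{i,j}\langle x_i,x_j\rangle=0$ and $\sum_{i,j}\|x_i\|\|x_j\|\le n\|A\|_F^2$. By \eqref{eq:pairs}, the mean squared \emph{Stress} of $f$ is at most $1/(4d)+O(d^{-3/2})$.

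\emph{Lower bound.} We use the following theorem of \cite{BLRS}. If $d\ge3$ and $X,Y$ are i.i.d.\ in $\R^d$ with $\E\|X\|^2\le1$, then $\E\|X-Y\|\le\E\|U-V\|$, where $U,V$ are independent and uniform on the unit sphere.

The variable $t=\langle U,V\rangle$ is symmetric, with $\E t^2=1/d$. Taylor's theorem gives $\sqrt{1-t}\le1-t/2-t^2/8-t^3/16$ on $[-1,1]$. So $\E\|U-V\|\le\sqrt2\,(1-\frac1{8d})$. After centering and scaling, every i.i.d.\ pair in $\R^d$ with finite variance therefore satisfies
\[
\E\|X-Y\|\le\left(1-\frac1{8d}\right)\sqrt{\E\|X-Y\|^2}.
\]
Let the rows of $A$ be the $n$ vertices of a centered regular simplex. An embedding $B$ whose rows all coincide has \emph{Stress} $1$. For any other $B$, let $X,Y$ be independent uniformly chosen rows. The angle $\phi$ between $\delta(A)$ and $\delta(B)$ satisfies
\[
\cos\phi=\sqrt{\frac n{n-1}}\;\frac{\E\|X-Y\|}{\sqrt{\E\|X-Y\|^2}}\le\sqrt{\frac n{n-1}}\left(1-\frac1{8d}\right).
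\]
Since $\Lambda_S(B)\ge\sin\phi$, letting $n\to\infty$ gives $\sup_A\opt(A)^2\ge\frac1{4d}-\frac1{64d^2}$. \qed

\section{Other Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:dom}]
Fix a pair of rows at distance $h$. Let $u,z,y,s$ be as in the proof of Theorem~\ref{thm:stress}, and put $k=k_2$. The squared distance between the images is $\|u\|^2+Q$ under \textit{Overlay} and $\|u\|^2+Q'$ under \textit{DiffRed}, where in distribution
\[
Q=\Bigl\|z+\frac{\|y\|}{\sqrt k}\,g\Bigr\|^2,\qquad Q'=\frac{s^2}k\chi_k^2 .
\]
Both $Q$ and $Q'$ have mean $s^2$. So the mean squared error of the pair is $2h^2-2h\E\sqrt{\|u\|^2+Q}$ under \textit{Overlay}, and the same expression with $Q'$ under \textit{DiffRed}. For $t\ge0$, put $c=1+2t\|y\|^2/k$. By \eqref{eq:laplace} and the inequality $1+x\le e^x$,
\[
\E e^{-tQ}=c^{-k/2}e^{-t\|z\|^2/c}\le c^{-k/2}\left(1+\frac{2t\|z\|^2}{kc}\right)^{-k/2}=\E e^{-tQ'} .
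\]
The first formula in \eqref{eq:laplace} now gives $\E\sqrt{\|u\|^2+Q}\ge\E\sqrt{\|u\|^2+Q'}$. Sum over all pairs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
For $i>k_1$, \textit{DiffRed} maps $\pm r_i\be_i$ to a vector of length $r_i\|G^\top\be_i\|$, which is read as $0$ when $k_2=0$. Count only the pairs formed by one of these points and the origin. Since $w_ir_i^2=2\lambda_i$, we obtain
\begin{equation}\label{eq:axis}
\Lambda_S(C_{k_1,k_2})^2\ge\frac12\sum_{i>k_1}\lambda_i\left(\|G^\top\be_i\|-1\right)^2 .
\end{equation}
This settles the case $k_2=0$. For $k=k_2\ge1$, the length $\|G^\top\be_i\|$ is distributed as $\chi_k/\sqrt k$. Inequality \eqref{eq:var}, in dimension $k+1$ with $z=0$, gives $(\E\chi_{k+1})^2\ge k+\frac12$. Therefore
\[
\Var\chi_k=k-\frac{k^2}{(\E\chi_{k+1})^2}\ge\frac k{2k+1}.
\]
Thus $\E(\chi_k/\sqrt k-1)^2\ge1/(2k+1)$. Taking expectations in \eqref{eq:axis} completes the proof.
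\end{proof}

\end{document}
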